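\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}

\newenvironment{proof}{\par\medskip\noindent{\bf Proof. }}{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{hypo}{Hypothesis}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\mathrm d}
\newcommand{\si}{\mathbf s_{\mathsf i}}
\newcommand{\E}{\mathcal E}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Small Optimal Strokes for Driftless Swimmers:\\ The Sharp Step Threshold for Monotonicity of the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Phi(\delta)$ be the least length of a stroke that moves a controllable analytic driftless swimmer by $\delta$. Chambrion, Giraldi and Munnier proved that $\Phi$ is increasing near $0$ when the shape changes obey no differential constraint. We extend this to all constraints of step at most two, and to constraints of step three that leave at most three controls. In these cases we also prove that, near $0$, $\Phi$ is strictly concave and is the sum of a convergent Puiseux series, however degenerate the displacement form is. The result is sharp with respect to the step: we construct a polynomial swimmer with constraints of step three and fifteen controls for which $\Phi$ is monotonic on no interval $[0,\varepsilon]$. For this swimmer, the largest displacement obtainable at a given cost has infinitely many jumps, which accumulate at zero cost.
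\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\subsection{The cost of a small stroke}
A swimmer in a Stokes flow, or one starting from rest in a potential flow, moves by describing loops in its space of shapes. For motion along a line, the displacement is the integral of a $1$-form along the loop. Finding the shortest loop with a given displacement is an isoholonomic problem in the sense of Montgomery \cite{Mon90}.

Chambrion, Giraldi and Munnier \cite{CGM} set up a general framework for this problem, in which the shape changes may be subject to nonholonomic constraints. They studied the least cost $\Phi(\delta)$ of a displacement $\delta$ and the largest displacement $\Psi(l)$ obtainable at cost at most $l$. They proved that both optima are attained, that $\Phi$ is uniformly continuous, and that $\Psi$ is increasing and right continuous. Their simulations show that, for large strokes, going further can cost less. For small strokes they ruled this out, but only for \emph{unconstrained} swimmers \cite[Theorem 2.9]{CGM}. Their proof shrinks a stroke along Riemannian geodesics, an operation that does not preserve nonholonomic constraints.

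Near $0$, the function $\Phi$ is the restriction of a sub-Riemannian distance to a line, so general regularity results are relevant. Agrachev and Sarychev \cite{AS99} and Agrachev and Gauthier \cite{AG} proved subanalyticity of such distances under conditions on abnormal curves. Recently, Rizzi and Rovelli \cite{RR} obtained uniform Lipschitz estimates for the rescaled distances, and determined the topology of small balls, under an index condition on all the minimizers of the nilpotent approximation. For a swimmer, these conditions bear on the full system of shape and position. They can fail even without constraints. The unconstrained planar swimmer with displacement form $\frac12x^2\dd y$ is the flat Martinet structure, whose spheres are not subanalytic \cite{ABCK}.

\subsection{Contribution}
The \emph{step} of the constraints is the length of the Lie brackets of admissible vector fields needed to span the tangent space of the shape manifold at the reference shape. Unconstrained swimmers have step one. We determine the steps for which local monotonicity always holds.
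\begin{itemize}
\item If the step is at most two, or if it is three and there are at most three controls, then for small $\delta\geqslant0$
\[
\Phi(\delta)=c\,\delta^{1/k}+\delta^{2/k}\sum_{j\geqslant0}a_j\delta^{j/m},
\]
where the series converges, $c>0$, and $k\geqslant2$, $m\geqslant1$ are integers. Hence, near $0$, $\Phi$ is strictly increasing and strictly concave, and $\Psi$ is its inverse (Theorem~\ref{th:pos}). Apart from controllability, nothing is required of the displacement form.
\item There is a polynomial swimmer of step three for which $\Phi$ is monotonic on no interval $[0,\varepsilon]$ and $\Psi$ is continuous on no such interval (Theorem~\ref{th:neg}). This swimmer belongs to the abstract framework of \cite{CGM}; we do not claim that it comes from a fluid model.
\end{itemize}
The first result uses the compactness method of \cite{AS99,AG,RR}. What we add is that, for a \emph{closed} shape change, homogeneity removes the displacement form from the abnormal multipliers, and in step three the Legendre form must vanish. The second result is the main construction of the paper. One of its ingredients is the rigidity imposed by a vanishing quadratic integral, an idea that goes back to the abnormal minimizers of Montgomery \cite{Mon94} and of Liu and Sussmann \cite{LS}.

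\subsection{Outline and Main Achievements}
Section~\ref{sec:small} recalls the framework and gives the leading term of $\Phi$ for every controllable swimmer. The convergent expansion and the monotonicity are proved in Subsection~\ref{sub:further}. Section~\ref{sec:ex} treats unconstrained swimmers (Subsection~\ref{sub:unc}) and then the counterexample (Subsections~\ref{sub:three} and~\ref{sub:proof}). Appendix~\ref{app:iso} proves the quantitative isoperimetric inequality on which the counterexample rests. Appendix~\ref{app:survey} states the classical results that we use.

\section{Small optimal strokes}\label{sec:small}
\subsection{Abstract Framework and Notation}
As in \cite{CGM}, a \emph{swimmer} $\mathscr S=(\mathcal S,\mathbf g,\mathcal Q,\si,\mathcal L)$ consists of a connected analytic Riemannian manifold $(\mathcal S,\mathbf g)$ of dimension $N$, an analytic vector-valued $1$-form $\mathcal Q$, a reference shape $\si\in\mathcal S$ and an analytic $1$-form $\mathcal L$. A \emph{stroke} is a Lipschitz loop based at $\si$ and tangent to $\Delta=\ker\mathcal Q$. Its \emph{displacement} is the integral of $\mathcal L$ along it.

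The swimmer is \emph{trivialized} if $\Delta$ has an analytic orthonormal frame $X_1,\dots,X_p$. On $\mathcal M=\mathcal S\times\R$, with last coordinate $z$, put $Z_j=X_j+\mathcal L(X_j)\partial_z$. The swimmer is \emph{controllable} if the $X_j$ are bracket generating everywhere and the $Z_j$ are bracket generating at one point. The $Z_j$ are then bracket generating everywhere \cite[Lemma 2.2]{CGM}.

Throughout this section, $\mathscr S$ is controllable and trivialized, and $\mathcal K\subset\mathcal S$ is a compact set with $\si$ in its interior.

\begin{problem}\label{pb1}
Find the least length $\Phi(\delta)$ of a stroke in $\mathcal K$ with displacement $\delta$.
\end{problem}
\begin{problem}\label{pb2}
Find the largest displacement $\Psi(l)$ of a stroke in $\mathcal K$ with length at most $l$.
\end{problem}
By \cite[Theorems 2.6--2.8]{CGM}, both problems have solutions, $\Phi$ is even and continuous, and
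\begin{equation}\label{known}
|\Phi(\delta)-\Phi(\delta')|\leqslant\Phi(\delta-\delta'),\qquad \Phi(\Psi(l))=l.
\end{equation}
Clearly $\Psi(l)=O(l)$. The three other problems of \cite[Section 2.3]{CGM} reduce to these two. For instance, the least time at unit speed is $\Phi$, and the least action in time $T$ is $\Phi^2/(2T)$.

\subsection{Geometric assumptions}
Let $\Delta^j\subset T_{\si}\mathcal S$ be spanned by the brackets of length at most $j$ of the $X_i$. Define $\Delta^j_{\mathcal M}\subset T_{(\si,0)}\mathcal M$ in the same way from the $Z_i$. The \emph{step} of the swimmer is the least $j$ with $\Delta^j=T_{\si}\mathcal S$. Its \emph{order} is
\[
k=\min\{j:\partial_z\in\Delta^j_{\mathcal M}\}\geqslant2 .
\]
The order can be arbitrarily large, even in step one. For $\ba\in\R^p$ we write $X_\ba=\sum a_jX_j$.

\begin{hypo}\label{hyp}
For every two-dimensional subspace $P\subset\R^p$, the space $T_{\si}\mathcal S$ is spanned by $\Delta^2$ and the vectors $[[X_\ba,X_\bb],X_\bc](\si)$ with $\ba\in P$ and $\bb,\bc\in\R^p$.
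\end{hypo}
This hypothesis does not involve $\mathcal L$. It holds if the step is at most two. It also holds if the step is three and $p\leqslant3$, because then $P\wedge\R^p=\Lambda^2\R^p$.

\subsection{First Properties of the Small Optimal Strokes}
We use the privileged coordinates recalled in Appendix~\ref{app:nil}. Choose privileged coordinates $x$ on $\mathcal S$ at $\si$. The space $\Delta^j_{\mathcal M}$ projects onto $\Delta^j$, injectively if $j<k$ and with kernel $\R\partial_z$ if $j\geqslant k$. So, after subtracting from $z$ a linear function of $x$, the coordinates $(x,z)$ are adapted on $\mathcal M$, and $z$ has weight $k$. The $Z_j$ act on functions of $x$ as the $X_j$ do. Hence only $z$ needs a correction to make these coordinates privileged, and this correction is a polynomial in $x$. These changes add an exact form to $\mathcal L$ and do not affect the displacement of small strokes.

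Let $D_\varepsilon$ be the associated dilations. The fields
\[
Z_j^\varepsilon=\varepsilon(D_{1/\varepsilon})_*Z_j
\]
are analytic in $(\varepsilon,x)$ up to $\varepsilon=0$ and do not depend on $z$. We denote their $x$-components by $X_j^\varepsilon$. For $u\in L^2([0,1],\R^p)$, let $\E_\varepsilon(u)$ be the value at time $1$ of the solution of $\dot\xi=\sum u_jZ_j^\varepsilon(\xi)$, $\xi(0)=0$.

For $\varepsilon=0$ this system is triangular, so bounded sets of controls give bounded sets of trajectories. Fix a ball of $L^2$. By Gronwall's lemma, for $u$ in this ball and $\varepsilon$ small, the trajectories stay in a fixed compact set. There the map $(\varepsilon,u)\mapsto\E_\varepsilon(u)$ has the usual properties of an endpoint map: it is smooth, with bounded derivatives, and sequentially continuous for the weak topology in $u$.

Put $\mathbf e=(0,1)\in\R^N\times\R$ and
\[
f(\varepsilon)=\min\{\|u\|_{L^2}:\E_\varepsilon(u)=\mathbf e\},\qquad c=f(0)>0.
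\]
Short strokes stay in $\mathcal K$ and in the chart. Together with Theorem~\ref{th:nil}, this gives
\begin{equation}\label{scal}
\Phi(\varepsilon^k)=\varepsilon f(\varepsilon)\quad\text{for small }\varepsilon>0,\qquad \lim_{\varepsilon\to0^+}f(\varepsilon)=c.
\end{equation}
From \eqref{known} and \eqref{scal} we obtain the following direct consequence of Bella\"\i che's theory.

\begin{proposition}
We have $\Phi(\delta)\sim c|\delta|^{1/k}$ as $\delta\to0$ and $\Psi(l)\sim(l/c)^k$ as $l\to0^+$. The function $\Phi$ is locally H\"older continuous on $\R$ with exponent $1/k$, and with no larger exponent.
\end{proposition}

\subsection{Further Properties of the Small Optimal Strokes}\label{sub:further}
\begin{theorem}\label{th:pos}
Let $\mathscr S$ be a controllable, trivialized swimmer of order $k$ satisfying Hypothesis~\ref{hyp}, and let $\mathcal K$ be a compact set with $\si$ in its interior. There are $\delta_0>0$ and an integer $m\geqslant1$ such that:
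\begin{enumerate}
\item On $[0,\delta_0]$, $\Phi$ is given by a convergent series
\[
\Phi(\delta)=c\,\delta^{1/k}+\delta^{2/k}\sum_{j\geqslant0}a_j\delta^{j/m}.
\]
\item On $(0,\delta_0]$, $\Phi$ is analytic, $\Phi'>0$ and $\Phi''<0$.
\item For $0\leqslant\delta\leqslant\delta_0$ we have $\Psi(\Phi(\delta))=\delta$. Problem~\ref{pb1} for $\delta$ and Problem~\ref{pb2} for $l=\Phi(\delta)$ have the same solutions.
\item Parameterized on $[0,1]$ at constant speed, all these solutions are analytic in time. One solution can be chosen for each $\delta$ so that the resulting family is analytic in $(\delta^{1/m},t)$.
\end{enumerate}
\end{theorem}

The proof requires two lemmas, both under the assumptions of the theorem. The \emph{index} of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

\begin{lemma}\label{lem:index}
Let $u$ be a minimizer for $f(0)$, and let $\lambda\neq0$ be a covector with $\lambda D\E_0(u)=0$. Then $\lambda D^2\E_0(u)$ has infinite index on $\ker D\E_0(u)$.
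\end{lemma}
\begin{proof}
Differentiating $\E_0(su)=D_s\E_0(u)=s^k\mathbf e$ at $s=1$ gives $D\E_0(u)u=k\mathbf e$. So the $z$-component of $\lambda$ is zero. The fields do not depend on $z$, so the $z$-component of the solution $\lambda(t)$ of the adjoint equation with $\lambda(1)=\lambda$ is zero at all times. We regard $\lambda(t)$ as a nonzero covector on $\R^N$.

Suppose that the index is finite. By Theorem~\ref{th:second}(2), $\lambda(t)$ annihilates the $X_j^0$ and their brackets of length two. Hypothesis~\ref{hyp} implies that the weights of $x$ are at most three, so the brackets of length four of the $X_j^0$ vanish. Therefore the trilinear form
\[
T(\ba,\bb,\bc)=\langle\lambda(t),[[X^0_\ba,X^0_\bb],X^0_\bc]\rangle
\]
does not depend on $t$. Differentiating the Goh condition gives $T(\bb,\bc,u(t))=0$ almost everywhere. The Legendre condition gives $T(u(t),\bb,\bb)\geqslant0$. The coordinates of weight one return to zero, so $\int_0^1u=0$. It follows that $T(u(t),\bb,\bb)=0$ almost everywhere.

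Let $P$ be the smallest subspace that contains $u(t)$ for almost every $t$. For $\ba\in P$, the Jacobi identity and $T(\bb,\bc,\ba)=0$ show that $T(\ba,\cdot,\cdot)$ is symmetric. It vanishes on the diagonal, hence it is zero. Moreover $\dim P\geqslant2$, since otherwise $\int_0^1u=0$ would give $\E_0(u)=0$. Hypothesis~\ref{hyp} and Theorem~\ref{th:nil}(2) now yield $\lambda(0)=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:mult}
There are $\varepsilon_0,C>0$ such that, for $0\leqslant\varepsilon\leqslant\varepsilon_0$, every minimizer $u$ for $f(\varepsilon)$ satisfies $\langle u,\cdot\rangle=\lambda D\E_\varepsilon(u)$ for some $\lambda$ with $|\lambda|\leqslant C$.
\end{lemma}
\begin{proof}
The map $(\E_\varepsilon,\frac12\|\cdot\|^2)$, with values in $\R^{N+2}$, is not open at a minimizer $u$. By Theorem~\ref{th:second}(1), there is a unit covector $(\lambda,\nu)$ with
\[
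\lambda D\E_\varepsilon(u)+\nu\langle u,\cdot\rangle=0
\]
such that the form $\lambda D^2\E_\varepsilon(u)+\nu\|\cdot\|^2$ has index less than the corank on the kernel of the differential. Adding the codimension of this kernel, we see that its index on $L^2$ is at most $N+1$. It suffices to show that $|\nu|$ is bounded below for small $\varepsilon$.

Suppose not. Then there are such data with $\varepsilon_n\to0$, $\nu_n\to0$, $\lambda_n\to\lambda\neq0$ and $u_n\rightharpoonup u$. We have $\E_0(u)=\mathbf e$ and $\|u_n\|\to c$. So $u$ is a minimizer for $f(0)$ and the convergence is strong. Thus $\lambda D\E_0(u)=0$. Negative definiteness on a fixed finite-dimensional subspace is an open condition, so $\lambda D^2\E_0(u)$ has index at most $N+1$. This contradicts Lemma~\ref{lem:index}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:pos}.}
Let $H_\varepsilon(\xi,\pi)=\frac12\sum_j\langle\pi,Z_j^\varepsilon(\xi)\rangle^2$. The Hamiltonian trajectory issued from $(0,\pi)$ projects to a trajectory of the system, with control $u_j=\langle\pi(t),Z_j^\varepsilon\rangle$ and $\|u\|^2=2H_\varepsilon(0,\pi)$. Denote its endpoint by $\exp_\varepsilon(\pi)$. By Lemma~\ref{lem:mult}, every minimizer for $f(\varepsilon)$ is of this form, so it is analytic in time. The adjoint equation is linear, with coefficients bounded in $L^1$, so the initial covector can be taken with $|\pi|\leqslant C'$ for a fixed $C'$.

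Decrease $\varepsilon_0$ if necessary. On the compact set
\[
\{(\varepsilon,\pi):0\leqslant\varepsilon\leqslant\varepsilon_0,\ |\pi|\leqslant C',\ 2H_\varepsilon(0,\pi)\leqslant(c+1)^2\},
\]
the Hamiltonian flow exists up to time $1$, because the controls are bounded. Hence $\exp_\varepsilon(\pi)$ is analytic on a neighborhood of this set. The subset $\mathcal N$ on which $\exp_\varepsilon(\pi)=\mathbf e$ is compact and semianalytic, and
\[
f(\varepsilon)^2=\min\{2H_\varepsilon(0,\pi):(\varepsilon,\pi)\in\mathcal N\}.
\]
By Theorem~\ref{th:sub}, there is a choice $\pi(\varepsilon)$ of minimizing covector such that $\pi(\varepsilon)$ and $f(\varepsilon)$ are convergent power series in a root of $\varepsilon$, for small $\varepsilon>0$. This proves the fourth point.

Let $u_\varepsilon$ be the corresponding control and $\lambda_\varepsilon$ a multiplier given by Lemma~\ref{lem:mult}. Differentiating $\E_\varepsilon(u_\varepsilon)=\mathbf e$, we get
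\[
f(\varepsilon)f'(\varepsilon)=\langle u_\varepsilon,\partial_\varepsilon u_\varepsilon\rangle=-\lambda_\varepsilon(\partial_\varepsilon\E_\varepsilon)(u_\varepsilon)=O(1).
\]
So $f(\varepsilon)=c+O(\varepsilon)$, and the first point follows from \eqref{scal}. Termwise differentiation gives
\[
\Phi'(\delta)\sim\frac ck\,\delta^{1/k-1},\qquad\Phi''(\delta)\sim-\frac{c(k-1)}{k^2}\,\delta^{1/k-2},
\]
which is the second point. Finally, for small $\delta$, both $\delta$ and $\Psi(\Phi(\delta))$ lie in an interval where $\Phi$ is injective, and they have the same image by \eqref{known}. So they are equal. The solutions of either problem are then the strokes with length $\Phi(\delta)$ and displacement $\delta$.\hfill$\blacksquare$

\section{Examples}\label{sec:ex}
\subsection{Unconstrained swimmers}\label{sub:unc}
If $\mathcal Q=0$, Hypothesis~\ref{hyp} is automatic. Theorem~\ref{th:pos} therefore applies, at every reference shape, to the three-sphere swimmer, the Legendre swimmer and the swimmer in a potential flow of \cite[Section 4]{CGM}.

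In coordinates, the distribution on $\mathcal M$ is spanned by the fields $\partial_i+\mathcal L(\partial_i)\partial_z$. Their brackets are $\dd\mathcal L(\partial_i,\partial_j)\partial_z$, and longer brackets differentiate these coefficients. Hence $k-2$ is the vanishing order of $\dd\mathcal L$ at $\si$. For the Martinet swimmer of the introduction, based at the origin, $k=3$.

\subsection{A swimmer of step three}\label{sub:three}
\subsubsection*{Shape changes}
In the plane we write $\zeta=x+iy=re^{i\varphi}$ and
\[
A=x\,\dd y-y\,\dd x,\qquad \mathcal L=r^2A,\qquad U=\frac{\Re\zeta^3}{r^6},\qquad \chi=U^2\sin6\varphi=\frac{(\Re\zeta^3)^2\Im\zeta^6}{r^{18}}.
\]
The function $\chi$ is homogeneous of degree $-6$, and $r^{20}\dd\chi$ is a polynomial form.

The shape variables are $\zeta,v\in\C$, $\sigma\in\R$, $q=(q_1,\dots,q_7)$ and $w=(w_1,\dots,w_7)$. The components $q_i$ and $w_i$ are complex for $i=2,3,4$ and real otherwise. Thus $\mathcal S=\R^{25}$, and we take $\si=0$. Let $M$ be a large odd integer, let $F=w_1^2+|w_2|^2+\sigma^2$, and define the polynomial forms
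\begin{align*}
\alpha_1&=\Re(\bar\zeta^4\dd\zeta),&
\alpha_2&=r^{20}\dd v-v\bigl(r^{18}\dd(r^2)+ir^{20}\dd\chi\bigr),\\
\alpha_3&=vr^{26}A,&
\alpha_4&=\bigl(vr^{20}\Im\zeta^6-r^{M+27}\bigr)A,\\
\alpha_5&=F\,\dd x,&
\alpha_6&=F\,\dd y,\qquad\qquad\alpha_7=FA.
\end{align*}
The constraints and the metric are
\begin{gather*}
\mathcal Q=(\dd w_i-\alpha_i-\sigma^2\dd q_i)_{1\leqslant i\leqslant7},\\
\mathbf g=|\dd\zeta|^2+|\dd v|^2+\dd\sigma^2+|\dd q|^2+|\mathcal Q|^2.
\end{gather*}
We call this swimmer $\mathscr S_M$. The fifteen real variables $(\zeta,v,\sigma,q)$ are controlled freely, at Euclidean cost, and they determine $w$.

\subsubsection*{Controllability result}
The lifts to $\Delta$ of the fifteen coordinate fields form a polynomial orthonormal frame. Two of them are $\partial_\sigma$ and $\partial_{q_i}+\sigma^2\partial_{w_i}$, for any real component of $q_i$, and
\[
[\partial_\sigma,[\partial_\sigma,\partial_{q_i}+\sigma^2\partial_{w_i}]]=2\partial_{w_i}.
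\]
So the brackets of length at most three span $T\mathcal S$ everywhere. Those of length two vanish at the origin, so the step is three. The displayed identity also holds on $\mathcal M$. Since $\dd\mathcal L=4r^2\dd x\wedge\dd y$, the bracket of the lifts of $\partial_x$ and $\partial_y$ equals $4r^2\partial_z$ modulo the $\partial_{w_i}$. Thus $\mathscr S_M$ is controllable and trivialized.

\subsubsection*{Optimal strokes}
\begin{theorem}\label{th:neg}
Let $M$ be a sufficiently large odd integer. There are sequences $0<\delta_j'<\delta_j\to0$ with the following property. For the swimmer $\mathscr S_M$ and every compact set $\mathcal K$ with $\si$ in its interior,
\[
\Phi(\delta_j')>\Phi(\delta_j)\qquad\text{for all large }j.
\]
In particular, $\Phi$ is monotonic on no interval $[0,\varepsilon]$. Moreover, $\Psi$ has infinitely many discontinuities, accumulating at $0$.
\end{theorem}

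Let us describe the idea. The shortest planar loops with a given integral of $\mathcal L$ are, up to rotation, the lobes $r^3=R^3\cos3\varphi$. The last three constraints make it expensive to leave the set $F=0$. On this set, $\alpha_1=0$ keeps $\zeta$ on one lobe, and $\alpha_2=0$ makes $v$ oscillate with frequency of order $R^{-6}$. The return of $w_4$ to zero gives $v$ a tiny nonzero amplitude. The return of $w_3$ then forces $R$ to belong to a discrete sequence $R_j\to0$. The proof shows that shrinking such a stroke slightly costs more than it saves.

\subsection{Non-monotonicity of the distance-cost function}\label{sub:proof}
This subsection proves Theorem~\ref{th:neg}.

\subsubsection*{The reference lobe}
Let $r_*$ solve $\ddot r_*=-3r_*^5$ with $r_*(0)=0$ and $\dot r_*(0)=1$, and let $\ell$ be its first positive zero. Then $\dot r_*^2+r_*^6=1$ and $r_*(\ell/2)=1$. Put
\[
\varphi_*(t)=\int_{\ell/2}^tr_*^2,\qquad\zeta_*=r_*e^{i\varphi_*}.
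\]
The function $r_*^3-i\dot r_*$ has logarithmic derivative $3ir_*^2$, so it equals $e^{3i\varphi_*}$. Hence, on $[0,\ell]$, the angle $\varphi_*$ increases from $-\pi/6$ to $\pi/6$, and
\begin{equation}\label{lobe}
r_*^3=\cos3\varphi_*,\qquad\dot\zeta_*=ie^{4i\varphi_*}.
\end{equation}
In particular $U(\zeta_*)=1$ on $(0,\ell)$. Since $\int_0^\ell\dot r_*^2=3\int_0^\ell r_*^6$, we have
\[
\delta_*:=\int_{\zeta_*}\mathcal L=\int_0^\ell r_*^6=\frac\ell4.
\]

From now on, loops are parameterized on $[0,\ell]$, $\|\cdot\|$ is the norm of $L^2(0,\ell)$, and $d(t)=\min(t,\ell-t)$. Note that $r_*\asymp d$. The following inequality is proved in Appendix~\ref{app:iso}.

\begin{lemma}\label{lem:iso}
Let $\zeta\in H^1_0([0,\ell],\C)$ satisfy $\int_\zeta\mathcal L=\delta_*$. Then $D:=\|\dot\zeta\|^2-\ell\geqslant0$. There are absolute constants $D_0,C>0$ such that, if $D\leqslant D_0$, then $\|\dot\zeta-e^{i\varphi_0}\dot\zeta_*\|^2\leqslant CD$ for some $\varphi_0\in\R$.
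\end{lemma}

\subsubsection*{A sequence of cheap strokes}
For $n>0$ let $G_n=r^2e^{in\chi}$, with $G_n(0)=0$, and put
\[
\kappa_0=r^{26}A,\qquad\kappa_1=r^{20}\Im(\zeta^6)A,\qquad\kappa_2=r^{M+27}A.
\]
With $n=R^{-6}$, the substitution $(\zeta,v)\mapsto(R\zeta,Rv)$ turns $\mathcal L,\alpha_1,\alpha_2,\alpha_3,\alpha_4$ into
\begin{equation}\label{table}
R^4\mathcal L,\quad R^5\alpha_1,\quad R^{21}r^{20}G_n\,\dd(v/G_n),\quad R^{29}v\kappa_0,\quad R^{29}(v\kappa_1-R^M\kappa_2).
\end{equation}
By \eqref{lobe},
\begin{equation}\label{ints}
\int_{\zeta_*}G_n\kappa_0=I(n),\qquad\int_{\zeta_*}G_n\kappa_1=-iI'(n),\qquad\mu:=\int_{\zeta_*}\kappa_2>0,
\end{equation}
where $I$ is the real function
\[
I(n)=\int_{-\pi/6}^{\pi/6}\cos^{10}(3\varphi)\,e^{in\sin6\varphi}\,\dd\varphi.
\]
The integrand is smooth and $\pi/3$-periodic, and the phase has two nondegenerate critical points $\pm\pi/12$. The stationary phase formula gives a constant $a_*>0$ such that
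\begin{align*}
I(n)&=a_*n^{-1/2}\cos(n-\pi/4)+O(n^{-3/2}),\\
I'(n)&=-a_*n^{-1/2}\sin(n-\pi/4)+O(n^{-3/2}).
\end{align*}
So $I$ has zeros $n_j\to\infty$ with $|I'(n_j)|\asymp n_j^{-1/2}$. Also, $I''$ is bounded. We set
\begin{gather*}
R_j=n_j^{-1/6},\qquad\rho=R_j^M,\qquad\eta=\rho^{29/14},\qquad R=(1-\eta)R_j,\qquad n=R^{-6},\\
\delta_j=\delta_*R_j^4,\qquad\delta_j'=\delta_*R^4.
\end{gather*}
The numbers $\rho,\eta,R,n$ depend on $j$.

All the estimates below are for large $j$. The constants implied by $\lesssim$ and $\asymp$ may depend on $M$, but not on $j$. We write $X\preceq Y$ if $X\lesssim R^{-a}Y$ for an exponent $a$ that is \emph{independent of $M$} and of $j$. Thus, if $X\geqslant0$ and $X\preceq\rho^\gamma$ for a fixed $\gamma>0$, then $X\to0$ as $j\to\infty$, provided $M$ is large enough. We use this a finite number of times, and this is how $M$ is chosen.

Define
\[
c_j=\frac{i\rho\mu}{I'(n_j)},\qquad V=c_jG_{n_j}(\zeta_*)=c_jr_*^2e^{in_j\sin6\varphi_*}.
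\]
The function $V$ is smooth and vanishes at $0$ and $\ell$, and
\begin{equation}\label{Vb}
\rho\lesssim|c_j|\preceq\rho,\qquad|V|+|\dot V|+|\ddot V|\preceq\rho.
\end{equation}
Consider the admissible curve issued from $\si$ whose free components are $(R_j\zeta_*,R_jV,0,0)$. We have
\begin{equation}\label{dU}
\dd U=-3r^{-8}\alpha_1,
\end{equation}
so $w_1\equiv0$ along this curve. By \eqref{table}, $w_2\equiv0$ as well. Hence $F\equiv0$ and $w_5\equiv w_6\equiv w_7\equiv0$. By \eqref{table} and \eqref{ints}, $w_3(\ell)=0$ because $I(n_j)=0$, and $w_4(\ell)=0$ by the choice of $c_j$. So the curve is a stroke with displacement $\delta_j$, and it lies in $\mathcal K$ for large $j$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{upper}
\Phi(\delta_j)^2\leqslant\ell R_j^2\bigl(\ell+\|\dot V\|^2\bigr).
\end{equation}

\subsubsection*{Rigidity of the competitors}
Suppose that $\Phi(\delta_j')\leqslant\Phi(\delta_j)$ for infinitely many $j$, and consider only these $j$. Take an optimal stroke for $\delta_j'$, parameterized at constant speed, and write its components as $(R\zeta,Rv,R\sigma,Rq,w)$. In this notation $\int_\zeta\mathcal L=\delta_*$ and $F=w_1^2+|w_2|^2+R^2\sigma^2$. Put
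\[
B=\bigl(\|\dot\zeta\|^2-\ell\bigr)+\|\dot\sigma\|^2+\|\dot q\|^2.
\]
The three terms are nonnegative by Lemma~\ref{lem:iso}. From \eqref{upper} we get
\begin{equation}\label{energy}
B+\|\dot v\|^2\leqslant\|\dot V\|^2+C\eta\preceq\rho^2.
\end{equation}
In particular, the constant speed of $(\zeta,v,\sigma,q)$ is at most $2$. Thus $r=|\zeta|\leqslant2d$, and also $|v|\preceq\rho$. Let $W_1(t)$ and $W_2(t)$ be the integrals over $[0,t]$, along $(\zeta,v)$, of the polynomial forms $\alpha_1$ and $r^{20}G_n\,\dd(v/G_n)$.

\emph{In the next three lemmas, $\beta$ is either $\rho^2$ or $\eta$, and we assume that $B\preceq\beta$.} For $\beta=\rho^2$ this assumption is \eqref{energy}. For $\beta=\eta$ it will be proved afterwards.

\begin{lemma}\label{lem:rigid}
We have
\begin{gather}
\|W_1\|+\|W_2\|\preceq\beta^{3/2},\qquad|W_1|+|W_2|\preceq\beta,\label{W}\\
\Bigl|\int_\zeta v\kappa_0\Bigr|+\Bigl|\int_\zeta(v\kappa_1-R^M\kappa_2)\Bigr|\preceq\beta^3.\label{moments}
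\end{gather}
After a rotation of $\zeta$ by a multiple of $\pi/3$, which preserves these estimates, we also have
\begin{equation}\label{close}
|\zeta-\zeta_*|\preceq(\beta d)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:iso} gives $\varphi_0$ with $\|\dot\zeta-e^{i\varphi_0}\dot\zeta_*\|^2\preceq\beta$. Let
\[
\theta=\Im\bigl((\bar\zeta-\tfrac14e^{-i\varphi_0})\,\dd\zeta\bigr).
\]
This form is a linear combination of $A$, $\dd x$ and $\dd y$. The variables $w_5,w_6,w_7$ return to zero and $R^2\sigma^2\leqslant F$. Therefore
\begin{equation}\label{neg}
\int_0^\ell F\,\bigl(\theta(\dot\zeta)-2R^{-1}|\dot q|\bigr)\,\dd t\leqslant0.
\end{equation}
On the velocity of $e^{i\varphi_0}\zeta_*$, the form $\theta$ takes the value $r_*^4-\frac14\cos4\varphi_*$. This is positive on all of $[0,\ell]$: if $|\varphi_*|\leqslant\pi/8$ then $r_*^4\geqslant\cos(3\pi/8)^{4/3}>1/4$, and otherwise $\cos4\varphi_*<0$.

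Since $\zeta-e^{i\varphi_0}\zeta_*\to0$ uniformly, there is an absolute constant $b_0>0$ such that the factor multiplying $F$ in \eqref{neg} is at least $b_0$ outside the set
\[
\Omega=\{t:|\dot\zeta-e^{i\varphi_0}\dot\zeta_*|\geqslant b_0\ \text{ or }\ |\dot q|\geqslant b_0R\}.
\]
On $\Omega$ this factor is at least $-C/R$. By Chebyshev's inequality, $|\Omega|\preceq\beta$. So \eqref{neg} gives $\int F\preceq\beta\max F$.

On the other hand, $\sqrt F$ vanishes at $t=0$ and has a Lipschitz constant bounded independently of $j$. So $(\max F)^{3/2}\lesssim\int F$. The two inequalities yield
\[
\max F\preceq\beta^2,\qquad\int_0^\ell F\preceq\beta^3,\qquad\int_0^\ell\sigma^2|\dot q|\preceq\beta^3.
\]
By \eqref{table},
\[
w_1=R^5W_1+R^3\int_0^t\sigma^2\dot q_1,\qquad w_2=R^{21}W_2+R^3\int_0^t\sigma^2\dot q_2,
\]
which proves \eqref{W}. In the same way, $w_3(\ell)=w_4(\ell)=0$ gives \eqref{moments}.

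By \eqref{lobe}, the integral of $\alpha_1$ along $e^{i\varphi_0}\zeta_*$ is $\sin(3\varphi_0)\int r_*^4$. Comparing it with $W_1(\ell)$, we get $|\sin3\varphi_0|\preceq\beta^{1/2}$. So $\varphi_0$ may be replaced by the nearest multiple of $\pi/3$. A rotation by such an angle preserves $r$, $\mathcal L$, $G_n$ and the $\kappa_i$, and it preserves $\alpha_1$ up to sign. We may therefore assume that $\|\dot\zeta-\dot\zeta_*\|^2\preceq\beta$. Integrating from the nearer endpoint gives \eqref{close}.
\end{proof}

The estimate \eqref{close} alone controls line integrals up to an error $\beta^{1/2}$. We need an error much smaller than $\beta$. The difficulty lies near the base point, where $\alpha_1$ degenerates.

\begin{lemma}\label{lem:line}
Let $\alpha$ be a $1$-form of class $C^1$ on the disk $r\leqslant2$, with $|\dd\alpha|\leqslant\Lambda r^2$. Then
\[
\Bigl|\int_\zeta\alpha-\int_{\zeta_*}\alpha\Bigr|\preceq\Lambda\beta^{6/5}.
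\]
\end{lemma}
\begin{proof}
Let $\tau=\beta^{1/5}$. On $\{d\geqslant\tau\}$ we have $r\asymp d$ by \eqref{close}. There, by \eqref{dU}, the function $\widetilde U=U(\zeta)+3r^{-8}W_1$ has derivative $3W_1\frac{\dd}{\dd t}(r^{-8})$. Define $\lambda>0$ by $\lambda^{-3}=\widetilde U(\ell/2)$. By \eqref{W} and \eqref{close}, $|\lambda-1|\preceq\beta^{1/2}$. For $d(t)\geqslant\tau$,
\begin{equation}\label{Uest}
|U(\zeta(t))-\lambda^{-3}|\lesssim\frac{|W_1(t)|}{d(t)^8}+\Bigl|\int_t^{\ell/2}\frac{|W_1|}{d^9}\Bigr|.
\end{equation}

The curve $\zeta_*$ is a smooth unit-speed immersion on a neighborhood of $[0,\ell]$. By the inverse function theorem, we can write
\[
\zeta(t)/\lambda=\zeta_*(s(t))+ih(t)\dot\zeta_*(s(t))
\]
with a unique real pair $(s(t),h(t))$ close to $(t,0)$. The functions $s$ and $h$ have bounded Lipschitz constants. Both $s(t)-t$ and $h(t)$ vanish at $0$ and $\ell$, and
\begin{equation}\label{sh}
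|s(t)-t|+|h(t)|\lesssim|\zeta(t)/\lambda-\zeta_*(t)|\preceq(\beta d)^{1/2}.
\end{equation}
Shrinking $h$ linearly to zero gives a homotopy, with fixed endpoints, from $\zeta$ to $\lambda\zeta_*\circ s$. At time $t$, its points lie within distance $\lesssim d(t)$ of the origin. By Stokes' formula,
\begin{equation}\label{stokes}
\Bigl|\int_\zeta\alpha-\int_{\lambda\zeta_*}\alpha\Bigr|\lesssim\Lambda\int_0^\ell d^2|h|.
\end{equation}
Near the endpoints, \eqref{sh} gives
\[
\int_{d\leqslant\tau}d^2|h|\preceq\beta^{1/2}\tau^{7/2}=\beta^{6/5}.
\]

On $\{d\geqslant\tau\}$, \eqref{sh} gives $|s-t|+|h|=o(d)$ uniformly. Consider the polynomial $P=\Re\zeta^3-r^6=r^6(U-1)$. It vanishes on the lobe, where $|\nabla P|=3r^2$ by \eqref{dU}. Its Hessian is $O(r)$ on the disk. Hence $|P(\zeta/\lambda)|\gtrsim d^2|h|$. Since $P(\zeta/\lambda)=\lambda^{-3}r^6(U(\zeta)-\lambda^{-3})$, we deduce from \eqref{Uest}, Fubini's theorem and \eqref{W} that
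\[
\int_{d\geqslant\tau}d^2|h|\lesssim\int_{d\geqslant\tau}d^6\,|U(\zeta)-\lambda^{-3}|\lesssim\int_{d\geqslant\tau}\frac{|W_1|}{d^2}\lesssim\|W_1\|\,\tau^{-3/2}\preceq\beta^{6/5}.
\]
So the left-hand side of \eqref{stokes} is $\preceq\Lambda\beta^{6/5}$.

For $\alpha=\mathcal L$ this reads $|1-\lambda^4|\,\delta_*\preceq\beta^{6/5}$, so $|\lambda-1|\preceq\beta^{6/5}$. Finally, by Stokes' formula again, the integrals of $\alpha$ along $\lambda\zeta_*$ and $\zeta_*$ differ by at most $C\Lambda|\lambda-1|$.
\end{proof}

\begin{lemma}\label{lem:osc}
There is $\hat c\in\C$ such that
\begin{equation}\label{osc}
\int_0^\ell d^{27}|v-\hat c\,G_n(\zeta)|\preceq\beta^{3/2},\qquad|\hat c-c_j|\preceq\rho^3.
\end{equation}
Moreover,
\begin{equation}\label{Ismall}
|I(n)|\preceq\beta^{6/5}+\beta^{3/2}/\rho.
\end{equation}
\end{lemma}
\begin{proof}
On $\{d\geqslant\beta^{1/2}\}$ we have $r\asymp d$. On this interval put
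\[
Y=r^{-20}/G_n(\zeta),\qquad\tilde c=v/G_n(\zeta)-YW_2.
\]
Since $|\nabla\chi|\lesssim r^{-7}$, we have $|\dot Y|\preceq d^{-29}$. By the definition of $W_2$, the derivative of $\tilde c$ is $-W_2\dot Y$. Let $\hat c=\tilde c(\ell/2)$, which is bounded. Then
\[
|v-\hat c\,G_n(\zeta)|=|r^{-20}W_2+(\tilde c-\hat c)G_n(\zeta)|\preceq d^{-20}|W_2|+d^{-27}\|W_2\|.
\]
With \eqref{W}, this bounds the part of the integral in \eqref{osc} where $d\geqslant\beta^{1/2}$. The remaining part is $\lesssim\beta^{14}$.

The forms $G_n\kappa_0$, $G_n\kappa_1$ and $\kappa_2$ satisfy the assumption of Lemma~\ref{lem:line} with $\Lambda\preceq1$. Also $|\kappa_0(\dot\zeta)|+|\kappa_1(\dot\zeta)|\lesssim d^{27}$. So in \eqref{moments} we may replace first $v$ by $\hat c\,G_n(\zeta)$, and then $\zeta$ by $\zeta_*$. Using \eqref{ints}, we obtain
\begin{align*}
|\hat c\,I(n)|&\preceq|\hat c|\beta^{6/5}+\beta^{3/2},\\
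|i\hat c\,I'(n)+R^M\mu|&\preceq(|\hat c|+\rho)\beta^{6/5}+\beta^{3/2}.
\end{align*}
We compare the second line with $ic_jI'(n_j)+\rho\mu=0$. We have
\[
|I'(n)-I'(n_j)|\preceq\eta,\qquad|R^M-\rho|\lesssim\rho\eta,\qquad|I'(n_j)|^{-1}\preceq1,\qquad\eta\leqslant\beta\leqslant\rho^2.
\]
Hence $|\hat c-c_j|\preceq|\hat c|\rho^2+\rho^3$. Writing $|\hat c|\leqslant|\hat c-c_j|+|c_j|$ and using \eqref{Vb}, we get $|\hat c-c_j|\preceq\rho^3$. In particular $|\hat c|\gtrsim\rho$, and the first line gives \eqref{Ismall}.
\end{proof}

\subsubsection*{End of the proof}
We first take $\beta=\rho^2$ and show that the competitor spends almost as much on $v$ as the cheap stroke does. Let $\tau=\rho^{1/14}$. On the disk we have $|\nabla G_n|\preceq r^{-5}$, and $|n-n_j|\preceq\eta$. So \eqref{close} gives
\[
|G_n(\zeta)-G_{n_j}(\zeta_*)|\preceq\tau^{-5}\rho\qquad\text{on }\{d\geqslant\tau\}.
\]
On $\{d\leqslant\tau\}$ we use $|v|+|V|\preceq\rho$. With \eqref{osc}, we obtain
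\[
\int_0^\ell|v-V|\preceq\tau^{-27}\rho^3+\rho^3+\tau^{-5}\rho^2+\tau\rho\lesssim\rho^{15/14}.
\]
By convexity, an integration by parts and \eqref{Vb},
\[
\|\dot V\|^2-\|\dot v\|^2\leqslant2\Re\int_0^\ell\dot V\,\overline{(\dot V-\dot v)}=2\Re\int_0^\ell\ddot V\,\overline{(v-V)}\preceq\rho^{29/14}=\eta.
\]
So \eqref{energy} improves to $B\preceq\eta$.

We may now take $\beta=\eta$ in \eqref{Ismall}. This gives
\[
|I(n)|\preceq\eta\,(\eta^{1/5}+\rho^{1/28}),
\]
and therefore $I(n)/\eta\to0$. On the other hand, $n-n_j\asymp n_j\eta$ and $n_j^{3/2}\eta\to0$. Taylor's formula at the zero $n_j$ yields
\[
|I(n)|\geqslant|I'(n_j)|(n-n_j)-C(n-n_j)^2\gtrsim n_j^{1/2}\eta.
\]
This is a contradiction. Hence $\Phi(\delta_j')>\Phi(\delta_j)$ for all large $j$. Since $\Phi(0)=0<\Phi(\delta_j')$, the function $\Phi$ is not monotonic on $[0,\delta_j]$.

Finally, $\Psi(0)=0$ and $\Psi(\Phi(\delta_j))\geqslant\delta_j$. If $\Psi$ were continuous on $[0,\Phi(\delta_j)]$, it would take the value $\delta_j'$ at some $l\leqslant\Phi(\delta_j)$. By \eqref{known}, this would give $\Phi(\delta_j')=l\leqslant\Phi(\delta_j)$. So $\Psi$ has a discontinuity in $[0,\Phi(\delta_j)]$ for every large $j$. Since $\Psi$ is continuous at $0$ and $\Phi(\delta_j)\to0$, there are infinitely many discontinuities, accumulating at $0$. Theorem~\ref{th:neg} is proved.\hfill$\blacksquare$

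\appendix
\section{A Quantitative Isoperimetric Inequality}\label{app:iso}
We prove Lemma~\ref{lem:iso}. It reduces to the stability of a one-dimensional Sobolev inequality, which we obtain by compactness and second variation, in the manner of Bianchi and Egnell \cite{BE}. All constants in this appendix are absolute.

\begin{lemma}\label{lem:sob}
Let $\Sigma=\{r\in H^1_0(0,\ell):\|\dot r\|^2=3\delta_*\}$. Then $\int r^6\leqslant\delta_*$ on $\Sigma$. If $r\in\Sigma$ is nonnegative and $\delta_*-\int r^6$ is small enough, then $\|\dot r-\dot r_*\|^2\lesssim\delta_*-\int r^6$.
\end{lemma}
\begin{proof}
The embedding $H^1_0\subset L^6$ is compact. So, by homogeneity, every maximizing sequence for $\int r^6$ on $\Sigma$ has a subsequence that converges in $H^1_0$ to a maximizer. If $r$ is a maximizer, so is $|r|$. A nonnegative maximizer solves $\ddot r=-\nu r^5$ for some $\nu>0$, and it is positive on $(0,\ell)$ by uniqueness for this equation. By scaling, it has the form $ar_*(bt)$ with $a,b>0$. Its first zero gives $b=1$, and its norm gives $a=1$. This proves the first claim, and shows that nonnegative near-maximizers are close to $r_*$ in $H^1_0$.

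The function $r_*$ is a critical point of $J(r)=\int(\dot r^2-r^6)$ on $H^1_0$, and it minimizes $J$ on $\Sigma$. So the form $Q(h)=\int(\dot h^2-15r_*^4h^2)$ is nonnegative on the tangent space
\[
T=\Bigl\{h:\int\dot r_*\dot h=0\Bigr\}=\Bigl\{h:\int r_*^5h=0\Bigr\}.
\]
Suppose that $h\in T$ and $Q(h)=0$. Then $-\ddot h-15r_*^4h=\nu r_*^5$ for some $\nu\in\R$. Testing against $r_*$ gives $\nu\delta_*=-12\int r_*^5h=0$. So $h$ is a multiple of $r_*+2t\dot r_*$, which solves the homogeneous equation and vanishes at $0$. This solution equals $-2\ell$ at $t=\ell$, so $h=0$.

Since $Q$ is a compact perturbation of $\|\dot h\|^2$, it is coercive on $T$. For $r\in\Sigma$, the component of $r-r_*$ normal to $T$ is $O(\|\dot r-\dot r_*\|^2)$. For $r$ close to $r_*$, Taylor's formula therefore gives
\[
\delta_*-\int r^6=J(r)-J(r_*)\gtrsim\|\dot r-\dot r_*\|^2,
\]
which is the second claim.
\end{proof}

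\noindent{\bf Proof of Lemma~\ref{lem:iso}.}
Let $r=|\zeta|$. Put $b=\Im(\bar\zeta\dot\zeta)/r$ where $r>0$, and $b=0$ elsewhere. Then $|\dot\zeta|^2=\dot r^2+b^2$ almost everywhere, and $\int r^3b=\delta_*$. Write $\|\dot r\|^2=3\delta_*X$ and $\|b\|^2=\delta_*Y$, so that $3X+Y=4(1+D/\ell)$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:sob} and the inequality of arithmetic and geometric means,
\begin{equation}\label{chain}
1\leqslant\frac Y{\delta_*}\int r^6\leqslant X^3Y\leqslant(1+D/\ell)^4.
\end{equation}
Hence $D\geqslant0$.

Assume now that $D$ is small. From $3X+X^{-3}\leqslant4+4D/\ell$ we get $|X-1|\lesssim\sqrt D$. By \eqref{chain}, the function $r/\sqrt X\in\Sigma$ satisfies $\int(r/\sqrt X)^6\geqslant\delta_*-CD$. Lemma~\ref{lem:sob} then gives $\|\dot r-\dot r_*\|\lesssim\sqrt D$, and so $|r-r_*|\lesssim\sqrt{Dd}$. Moreover,
\[
\|b-r^3\|^2\leqslant\delta_*(Y-2+X^3)=\delta_*(X-1)^2(X+2)+D\lesssim D.
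\]
In particular $\|b-r_*^3\|\lesssim\sqrt D$.

For a large constant $C_1$, we have $r\asymp d$ on the interval $\mathcal I=\{d>C_1D\}$. There we write $\zeta=re^{i(\varphi_0+\varphi_*+\psi)}$, with $\psi$ continuous and $\psi(\ell/2)=0$. Then
\[
\dot\psi=\frac{b-r^3}r+r^2-r_*^2,\qquad\text{so}\qquad\int_{\mathcal I}d^2\dot\psi^2\lesssim D.
\]
Hardy's inequality on each half of $\mathcal I$ gives $\int_{\mathcal I}\psi^2\leqslant4\int_{\mathcal I}d^2\dot\psi^2\lesssim D$. On $\mathcal I$,
\[
|\dot\zeta-e^{i\varphi_0}\dot\zeta_*|\leqslant|\dot r-\dot r_*|+|b-r_*^3|+|\psi|.
\]
On the complement of $\mathcal I$, which has measure $2C_1D$, the same bound holds with $2$ in place of $|\psi|$. Squaring and integrating completes the proof.\hfill$\blacksquare$

\section{A Brief Survey of the Classical Tools}\label{app:survey}
\subsection{Nilpotent approximation}\label{app:nil}
Let $Y_1,\dots,Y_p$ be analytic vector fields that are bracket generating near a point $o$. Consider coordinates $y_a$ centered at $o$, with positive integer weights $\omega_a$. They are \emph{adapted} if, for every $j$, the brackets of length at most $j$ span at $o$ the common kernel of the $\dd y_a$ with $\omega_a>j$. They are \emph{privileged} if, in addition, for every $a$,
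\begin{equation}\label{priv}
Y_{i_1}\cdots Y_{i_j}y_a(o)=0\qquad\text{whenever }j<\omega_a.
\end{equation}
The dilations are $D_\varepsilon y=(\varepsilon^{\omega_a}y_a)_a$. The following facts are in \cite[Sections 4, 5 and Theorem 7.32]{Bel}; see also \cite[Chapter 10]{ABB}.

\begin{theorem}\label{th:nil}
\begin{enumerate}
\item In adapted coordinates, each $y_a$ satisfies \eqref{priv} after subtraction of a polynomial, without constant or linear terms, in the coordinates of weight less than $\omega_a$.
\item In privileged coordinates, $Y_i^\varepsilon=\varepsilon(D_{1/\varepsilon})_*Y_i$ extends analytically to $\varepsilon=0$. The fields $Y_i^0$ are polynomial, homogeneous of weighted degree $-1$ and bracket generating. At the origin, a bracket of length $j$ of the $Y_i^0$ equals the component of weight $j$ of the same bracket of the $Y_i$.
\item As $\varepsilon\to0^+$, the sub-Riemannian distance defined by the $Y_i^\varepsilon$ converges locally uniformly to the one defined by the $Y_i^0$.
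\end{enumerate}
\end{theorem}

\subsection{Second-order conditions}
A map is \emph{open at} $u$ if it sends every neighborhood of $u$ to a neighborhood of the image of $u$. The first statement below is \cite[Theorem 20.3]{ASa}. The second is due to Agrachev and Sarychev \cite{AS96}; see \cite[Theorem 12.12]{ABB}.

\begin{theorem}\label{th:second}
\begin{enumerate}
\item Let $\mathcal F$ be a smooth map from an open subset of a Hilbert space to a finite-dimensional space, and suppose that $\mathcal F$ is not open at $u$. Then there is a covector $\lambda\neq0$ with $\lambda D\mathcal F(u)=0$ such that the index of $\lambda D^2\mathcal F(u)$ on $\ker D\mathcal F(u)$ is less than the corank of $D\mathcal F(u)$.
\item Let $\E$ be the endpoint map of $\dot\xi=\sum u_iY_i(\xi)$ on $[0,1]$, and let $u$ minimize the $L^2$ norm among the controls with the same endpoint. Suppose that $\lambda\neq0$, that $\lambda D\E(u)=0$, and that $\lambda D^2\E(u)$ has finite index on $\ker D\E(u)$. Let $\lambda(t)$ solve the adjoint equation with $\lambda(1)=\lambda$. Then $\lambda(t)$ annihilates the $Y_i$ and, for almost every $t$ and all $\bb,\bc\in\R^p$, satisfies the Goh and Legendre conditions
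\[
\langle\lambda(t),[Y_\bb,Y_\bc]\rangle=0,\qquad\langle\lambda(t),[[Y_{u(t)},Y_\bb],Y_\bb]\rangle\geqslant0.
\]
\end{enumerate}
\end{theorem}

\subsection{Subanalytic sets}
For the following facts we refer to \cite{vdD,DM}.

\begin{theorem}\label{th:sub}
The class of globally subanalytic sets contains the semialgebraic sets and the compact semianalytic sets. It is closed under finite unions, products, complements and projections. A globally subanalytic family of nonempty sets admits a globally subanalytic selection. A bounded globally subanalytic function on $(0,\varepsilon_0)$ coincides, for small $\varepsilon>0$, with a convergent power series in $\varepsilon^{1/m}$ for some integer $m\geqslant1$.
\end{theorem}

\end{document}
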